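# On the Convergence of Stochastic ADMM for Low-Rank Optimization without Surjectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for the nonconvex alternating direction method of multipliers (ADMM) with a fixed penalty need a smooth block with a range condition, or a weakly convex regularizer. Schatten-$q$ minimization over an affine subspace has neither. In this paper, we prove that ADMM and its variance reduced version SARAH-ADMM converge for Schatten-$q$ regularizers, $0<q<1$, composed with a non-surjective affine map. The only geometric hypothesis is a linear error bound for the rank constraints. It holds for every linear map with almost every offset, and for almost every set of measurements of any given matrix. For all large penalties, the iterates have finite length, converge to a stationary point, and identify its rank in finitely many steps. This holds always in the deterministic case, and with arbitrarily high probability in the stochastic case. We also show that the error bound cannot be omitted, and that the theorem is false for $q=0$: on a fixed $\ell_0$ denoising problem with a tight frame, ADMM fails to converge for every large penalty.

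**Keywords:** Nonsmooth nonconvex optimization; Alternating direction method of multipliers; Schatten quasi-norm; Error bound; Variance reduction

## 1 Introduction

Low rank and sparsity are often imposed by concave powers of singular values, which shrink large components less than the nuclear norm does. This leads to the problem

$$\min_{x\in\mathbb R^m}F(x):=\frac1N\sum_{i=1}^Nf_i(x)+g(Ax-b),\qquad g(y)=\sum_{i=1}^{l}\mu_i\sum_j\sigma_j(y^i)^q. \tag{1}$$

Here the $f_i$ are smooth and possibly nonconvex, $0<q<1$, $\mu_i>0$, and $y=(y^1,\dots,y^l)$ is a tuple of matrices with singular values $\sigma_j(y^i)$. Matrix completion and matrix sensing correspond to $f_i=0$, with $Ax-b$ parametrizing the matrices that fit the data. The decomposition of a matrix $Y$ into low-rank and sparse parts [6] corresponds to $Ax-b=(x,x-Y)$, each entry of $x-Y$ being a $1\times1$ block. The proximal map of $g$ is cheap, so ADMM is a natural method for (1).

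Hu, Han, Guo and Zhao [11] proposed SARAH-ADMM for composite problems in which both terms are nonconvex. Like the analyses in [4, 14], theirs assumes that $A$ is surjective. This assumption, or the range condition of [19], lets one bound multiplier increments by primal increments. It fails in the models above. It also fails in the experiments of [11], which use $q=1/2$ and a graph matrix stacked on the identity. The same obstacle is noted for total variation in [20]. It is a real obstacle, since Li and Pong [14] give a divergent example with an injective $A$ and an indicator function $g$.

Several results avoid surjectivity under other hypotheses. Zhang and Luo [21] treat polyhedral constraints by adding a smoothing sequence to the method. Atenas and Solodov [2] prove subsequential convergence of bounded iterates for locally Lipschitz, Clarke regular terms, with vanishing step sizes. The closest work is that of Lin, Yang, Chen and Ma [15]. They prove convergence of fixed-penalty ADMM for a Lipschitz, weakly convex $g$ and a uniformly prox-regular constraint, under subtransversality of the subdifferential graphs. None of these results applies to (1), where $g$ is neither Lipschitz nor weakly convex and its proximal map is discontinuous for every penalty.

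Our contributions are as follows. First, we prove convergence of the whole sequence and finite rank identification for (1), without changing the algorithm or assuming bounded iterates (Theorem 3.1). Surjectivity is replaced by an error bound that we call rank regularity. Second, we verify this condition for matrix completion and for low-rank plus sparse decomposition with almost all data, for Gaussian measurements of any matrix, and for the experiments of [11] (Proposition 2.1). Finally, we show that the theorem fails without rank regularity, and that it fails at $q=0$ even with rank regularity (Theorem 4.1).

The proof does not use the augmented Lagrangian as a Lyapunov function. It attaches to each iterate a nearby point on a stratum of fixed rank, and applies a contraction estimate, familiar from convex splitting [10], around that moving point. Shadow sequences on strata have been used for subgradient methods in [8, 12]. The additional difficulty here is that the multiplier can have an undamped component in $\ker A^*$, which motion along a curved stratum may increase. We pay for this increase with a bound on path length.

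The paper is organized as follows. Sect. 2 contains preliminaries. Sect. 3 states the algorithm and analyzes it. Sect. 4 gives the counterexamples, and Sect. 5 concludes.

## 2 Notations and Preliminaries

**Notation 1.** We write $f=\frac1N\sum_if_i$ and $a(x)=Ax-b$. Tuples of matrices carry the Frobenius norm. The adjoint and pseudoinverse of $B$ are $B^*$ and $B^\dagger$. Matrix operations act blockwise, so $\operatorname{rank}y$ is a vector. For a rank vector $r$, let

$$\mathcal V_r=\{y:\operatorname{rank}y\le r\},\qquad \mathcal X_r=a^{-1}(\mathcal V_r),\qquad j(r)=n-\textstyle\sum_ir_i,$$

where $n$ is the total number of singular values. The smallest positive singular value of $y$ is $s(y)$, with $s(0)=\infty$. The normal space at $y$ to the manifold of fixed rank is $\mathcal N(y)=\{w:w^*y=0,\ wy^*=0\}$, and $P_y$ is the orthogonal projector onto it.

If $y^i=U\Sigma V^*$ is a compact singular value decomposition, let $\nabla^\circ g(y)$ have blocks $\mu_iqU\Sigma^{q-1}V^*$. By the subdifferential formula for functions of singular values [13], the Fréchet and limiting subdifferentials of $g$ agree, and

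$$\partial g(y)=\nabla^\circ g(y)+\mathcal N(y). \tag{2}$$

Let $y=y'+y''$, where $y'$ is a truncated singular value decomposition of $y$. For $w\in\partial g(y)$, (2) gives

$$y''\in\mathcal N(y'),\qquad w-\nabla^\circ g(y')\in\mathcal N(y'),\qquad\langle w,y''\rangle=q\,g(y''). \tag{3}$$

By Weyl's inequality, $g$ is globally Hölder continuous with exponent $q$.

**Lemma 2.1.** *Let $0<s\le s(y)$ be finite, $\operatorname{rank}y'\le\operatorname{rank}y$, and $d:=\|y'-y\|\le s/4$. Then the ranks are equal and, with $C$ depending only on $g$,*

$$\|P_{y'}-P_y\|\le Cd/s,\qquad\|P_y(y'-y)\|\le Cd^2/s,$$

$$\|\nabla^\circ g(y')-\nabla^\circ g(y)\|\le Cs^{q-2}d,\qquad g(y')\le g(y)+\langle\nabla^\circ g(y),y'-y\rangle+Cs^{q-2}d^2.$$

*Proof.* Weyl's inequality gives equal ranks and $s(y')\ge3s/4$. The first estimate follows from the perturbation bound for range projectors [18]. For the second, partition $H=y'-y$ in singular bases of $y$. Equality of ranks forces $H_{22}=H_{21}(\Sigma+H_{11})^{-1}H_{12}$.

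For the last two, replace $t^q$ on $[0,s/2]$ by the even quadratic that matches it to first order at $s/2$. A Lipschitz scalar function vanishing at zero acts on singular values as a Frobenius-Lipschitz map with the same constant [1]. So the modified $g$ has a $Cs^{q-2}$-Lipschitz gradient. At $y$ and $y'$ this gradient is $\nabla^\circ g$, and the values differ from those of $g$ by the same constant. □

**Definition 1.** A triple $(x,y,\lambda)$ is a *stationary point* of (1) if $y=a(x)$, $A^*\lambda=\nabla f(x)$ and $-\lambda\in\partial g(y)$.

**Definition 2.** $F$ has the *Łojasiewicz property* at $\bar x$ with exponent $\theta\in[\frac12,1)$ if $|F(x)-F(\bar x)|^\theta\le C\operatorname{dist}(0,\partial F(x))$ near $\bar x$.

A continuous subanalytic function has this property at every point [5]. This covers (1) when $q$ is rational and $f$ is analytic or semi-algebraic.

**Definition 3.** The map $a$ is *rank regular* if, for every bounded set and every $r$ with $\mathcal X_r\ne\emptyset$, there is $\kappa$ such that on that set

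$$\operatorname{dist}(x,\mathcal X_r)\le\kappa\operatorname{dist}(a(x),\mathcal V_r). \tag{4}$$

This is the usual bounded linear regularity, imposed on the determinantal varieties. The next result is proved in the appendix.

**Proposition 2.1.** *The map $a$ is rank regular in each of the following cases:*

*(i) $A$ is arbitrary and $b$ lies outside a null set, which is invariant under translation by $\operatorname{range}A$ and empty when $A$ is surjective;*

*(ii) $b$ is arbitrary and $A$ lies outside a null set;*

*(iii) every block is a scalar or a vector, and $A,b$ are arbitrary.*

Case (i) covers matrix completion with any observation pattern and almost all observed values. It also covers the decomposition of almost every $Y$. Case (ii) covers, with probability one, any number of exact Gaussian measurements of a given matrix $-b$, because their kernel is a uniformly distributed subspace.

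## 3 The Stochastic Splitting Method and Convergence Analysis

### 3.1 SARAH-ADMM

The method is Algorithm 1 of [11], based on the estimator of [16], with proximal step parameter $1/\beta$.

**Algorithm 1** (SARAH-ADMM). Choose $x_0$, $\lambda_0$, $\beta>0$, $p\in(0,1]$, a batch size $M$, and $G\succeq0$ with $A^*A+G\succ0$. For $k=0,1,\dots$:

1. $y_{k+1}\in\arg\min_y\ g(y)+\langle\lambda_k,y\rangle+\frac\beta2\|a(x_k)-y\|^2$.
2. If $k=0$, or else with probability $p$, set $v_k=\nabla f(x_k)$. Otherwise draw a uniform batch $M_k$ of size $M$ and set $v_k=v_{k-1}+\frac1M\sum_{i\in M_k}(\nabla f_i(x_k)-\nabla f_i(x_{k-1}))$.
3. $x_{k+1}=\arg\min_x\ \langle v_k-A^*\lambda_k,x\rangle+\frac\beta2\|a(x)-y_{k+1}\|^2+\frac\beta2\|x-x_k\|_G^2$.
4. $\lambda_{k+1}=\lambda_k-\beta(a(x_{k+1})-y_{k+1})$.

Ties are broken by any measurable rule. The *exact variant* does not linearize $f$ in step 3, which amounts to $v_k=\nabla f(x_{k+1})$. With $G=0$ it is the classical ADMM. If also $f=0$, it is Douglas–Rachford splitting for $g$ and an affine subspace. We call the exact variant and the case $p=1$ *deterministic*.

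**Assumption 1.**

(i) Each $\nabla f_i$ is Lipschitz continuous.

(ii) $F$ is coercive and has the Łojasiewicz property at every point.

(iii) The map $a$ is rank regular.

After a linear change of $x$ and the addition of a constant, we may assume that $A^*A+G=I$ and $\min F=0$. In particular $\|A\|\le1$. Fix $R>0$ and $\varepsilon\in(0,1)$, and put

$$\Lambda=\varepsilon^{-1}\Big(1+\max_{\|x\|\le R+1}F(x)\Big).$$

Let $\mathcal B$ be a closed ball containing the unit neighborhood of $\{F\le\Lambda\}$. Positive constants $C,c$, and those implicit in $O(\cdot)$, may depend on the problem and on $G,p,R,\varepsilon$, but not on $\beta$.

### 3.2 Geometry of the Strata

For $z\in\mathcal B$, put $s=\min\{1,s(a(z))\}$ and

$$P=P_{a(z)},\qquad B=PA,\qquad\Pi=I-B^\dagger B,\qquad S=P-BB^\dagger,$$

$$\bar u=\nabla^\circ g(a(z))-(B^*)^\dagger\big(\nabla f(z)+A^*\nabla^\circ g(a(z))\big),\qquad\gamma=\nabla f(z)+A^*\bar u.$$

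Thus $\Pi$ projects onto $\ker B$, and $S$ projects onto $\mathcal N(a(z))\cap\ker A^*$. We have $\bar u\in\partial g(a(z))$, $S\bar u=0$, and $\gamma\in\ker B\cap\partial F(z)$.

**Lemma 3.1.** *Let $z\in\mathcal B$ and $r=\operatorname{rank}a(z)$.*

*(i) The tangent cone to $\mathcal X_r$ at $z$ is $\ker B$. Moreover, $\|B^\dagger\|\le C$ and $\|\bar u\|\le Cs^{q-1}$.*

*(ii) Let $z^+=z+h\in\mathcal X_r\cap\mathcal B$ with $\|h\|\le s/4$, and mark the objects at $z^+$ by $+$. Then*

$$\|\Pi^+-\Pi\|+\|S^+-S\|\le C\|h\|/s,\qquad\|h-\Pi h\|\le C\|h\|^2/s,$$

$$\|\bar u^+-\bar u\|\le Cs^{q-2}\|h\|,\qquad F(z^+)\le F(z)+\langle\gamma,h\rangle+Cs^{q-2}\|h\|^2.$$

*Proof.* (i) Near $a(z)$, the set $\mathcal V_r$ is a manifold with normal space $\mathcal N(a(z))$. Hence the tangent cone lies in $\ker B$, and (4) gives

$$\operatorname{dist}(z+th,\mathcal X_r)\le\kappa t\|Bh\|+o(t).$$

Taking $h\in\ker B$ proves the reverse inclusion. For $h\perp\ker B$, the left side is $t\|h\|+o(t)$, so $\|B^\dagger\|\le\kappa$. The bound on $\bar u$ follows.

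(ii) Lemma 2.1 gives $\|B^+-B\|\le C\|h\|/s$ and $\|Bh\|\le C\|h\|^2/s$. By [18],

$$\|(B^+)^\dagger-B^\dagger\|\le3\max\{\|(B^+)^\dagger\|^2,\|B^\dagger\|^2\}\,\|B^+-B\|.$$

These bounds and Lemma 2.1 give the first three estimates. For the last, use Lemma 2.1, the smoothness of $f$, and $|\langle P\bar u,Ah\rangle|\le\|\bar u\|\|Bh\|$. □

The next lemma is a quantitative matrix version of the lower bounds on nonzero entries in [7].

**Lemma 3.2.** *On $\mathcal B$, $s^{q-1}\le C(1+\|\gamma\|)$.*

*Proof.* Otherwise there are $z_k\in\mathcal B$ with $s_k\to0$ and $\|A^*\bar u_k\|=o(s_k^{q-1})$. Pass to a subsequence along which each singular value of $a(z_k)$, divided by $s_k$, converges in $[0,\infty]$. Let $r$ count the infinite limits, and write $a(z_k)=y_k'+y_k''$ with $y'_k$ the truncation to rank $r$. Then $s_k\le\|y_k''\|=O(s_k)$ and $s(y_k')/s_k\to\infty$.

The set $\mathcal X_r$ contains the cluster points of $z_k$. So (4) gives $z_k'\in\mathcal X_r$ with $\|z_k'-z_k\|=O(s_k)$. By (3),

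$$o(s_k^q)=\langle A^*\bar u_k,z_k-z_k'\rangle=q\,g(y_k'')+\langle\bar u_k,y_k'-a(z_k')\rangle.$$

Now $\bar u_k$ is the sum of $\nabla^\circ g(y_k')=o(s_k^{q-1})$ and an element of $\mathcal N(y_k')$ of norm $O(s_k^{q-1})$. The vector $y_k'-a(z_k')$ is $O(s_k)$, and its projection on $\mathcal N(y_k')$ is $o(s_k)$ by Lemma 2.1. So the last inner product is $o(s_k^q)$. This contradicts $g(y_k'')\ge cs_k^q$. □

### 3.3 Convergence Analysis of SARAH-ADMM

Let $\tau=\beta^{-1/(2-q)}$, so that $\beta\tau^2=\tau^q$. Divide $x,y,b$ and $\mathcal B$ by $\tau$, divide function values by $\tau^q$, and put $u=-\lambda/(\beta\tau)$. Gradients are then multiplied by $\tau^{1-q}$, and $g$ is unchanged by homogeneity. **The lemmas and proofs of this subsection use these scaled variables.** The original objective value is $\tau^qF$. The iteration becomes

$$y^+\in\operatorname{prox}_g(a(x)+u),\quad w=a(x)+u-y^+,\quad x^+=x-v-A^*w,\quad u^+=w+A(x^+-x). \tag{5}$$

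Each $\nabla f_i$ now has Lipschitz constant $O(1/\beta)$, and $\|\nabla f\|\le C\tau^{1-q}$ on $\mathcal B$. Lemma 3.1 holds unchanged with $s=\min\{1/\tau,s(a(z))\}$. Lemma 3.2 becomes $s^{q-1}\le C(\tau^{1-q}+\|\gamma\|)$. Considering which summand is larger, we obtain

$$s^{q-2}\le C\|\gamma\|/s+C/\beta. \tag{6}$$

Since $\frac12\|w\|^2\le g(y^++w)-g(y^+)\le C\|w\|^q$, we always have $\|w\|\le U-2$ for a constant $U$. Since $w\in\partial g(y^+)$, (2) then gives

$$s(y^+)\ge c. \tag{7}$$

Choose a large $\rho_0$ and set $\rho_{j+1}=\rho_j^5$. We fix $\rho_0$ first and then take $\beta$ large. Constants $C,c$ do not depend on $\rho_0$, while $C',c'$ may. None of them depends on $\beta$.

Given $x$ and $r$, the *anchor* $z$ is a measurably selected nearest point to $x$ in $\mathcal X_r$. With $j=j(r)$, define

$$J(x,r)=F(z)+\tfrac18\big(\|x-z\|^2-\rho_j^2\big).$$

We call $r$ *admissible* at $x$ if $\|x-z\|\le2\rho_j$ and, in each block $i$, the $r_i$ largest singular values of $a(z)$ are at least $\rho_j^4$.

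An inadmissible $r$ is *adjusted* by repeating the following move. If $\|x-z\|>2\rho_j$, replace $r$ by the full rank vector. Otherwise, lower $r_i$ by one in a block that violates the second condition.

**Lemma 3.3.** *Suppose that $x$ and its anchor lie within distance $C'$ of $\{\tau^qF\le\Lambda\}$. Then the adjustment is well defined and terminates. Each move decreases $J$ by at least $\rho_0^2/8$.*

*Proof.* For large $\beta$, all points below lie in $\mathcal B$, where $|F(x)-F(z)|\le C(1+\|x-z\|)$. Before a move of the first kind,

$$J\ge F(x)-C(1+\|x-z\|)+\tfrac3{32}\|x-z\|^2\ge F(x).$$

After it, $J=F(x)-\rho_0^2/8$.

For a move of the second kind, from $r$ to $r'$, we have $\operatorname{dist}(a(x),\mathcal V_{r'})\le3\rho_j^4$. If $\mathcal X_{r'}$ were empty, compactness would bound this distance below by $c/\tau$. So it is nonempty, and by (4) the new anchor is within $C\rho_j^4$ of $x$. The change in $J$ is at most $C\rho_j^8-\rho_j^{10}/8\le-\rho_0^2/8$. There are finitely many rank vectors, so the process stops. □

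Let $r_0$ be the full rank vector adjusted at $x_0$, and let $r_{k+1}$ be $r_k$ adjusted at $x_{k+1}$. These objects belong only to the analysis. Put $e_k=v_k-\nabla f(x_k)$. We call step $k$ *controlled* if $r_k$ is defined and

$$\|u_k\|\le U,\qquad\tau^q\big(F(z_k)+\beta\|e_k\|^2\big)\le\Lambda.$$

At a controlled step, $\|e_k\|\le1$ and $\|v_k\|\le2$ for large $\beta$. Hence $\|u_{k+1}\|=\|(I-AA^*)w_k-Av_k\|\le U$, and Lemma 3.3 applies at $x_{k+1}$.

Consider one controlled step and drop the index. The objects of Sect. 3.2 are evaluated at the anchor $z$. Write $y^+=y'+y''$, where $y'$ is the truncation to rank $r$. Define $\|\nu\|_*^2=\|\nu\|^2+\|A^*\nu\|^2$ and

$$\xi=x-z,\qquad\nu=u-\bar u,\qquad\omega=w-\bar u,\qquad\delta=y^+-a(x)=\nu-\omega,$$

$$\Theta^2=\|\gamma\|^2+\|\delta\|^2+\|A^*\nu\|^2,\qquad D=\Theta^2+g(y''),$$

$$E=F(z)+\tfrac18\big(\|\xi\|^2+\|\nu\|_*^2\big),\qquad\Gamma=E-\tfrac18\|Su\|^2.$$

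Note that $\Gamma$ is the least value of $E$ when $\bar u$ may be shifted by an element of $\operatorname{range}S$. The optimal shift is $Su$. The following lemma is the key estimate.

**Lemma 3.4.** *Let $E^+,\Gamma^+$ be the values at $(x^+,u^+)$ with the same $r$. At a controlled step,*

$$E^+\le E-cD+C'\|e\|^2+C'\beta^{-1}\big(\sqrt D+\|e\|\big), \tag{8}$$

$$\Gamma^+\le\Gamma-cD+C'\|e\|^2\qquad\text{if }y''=0, \tag{9}$$

$$0\le\Gamma-F(z)\le C'D,\qquad\|\xi\|+\|x^+-x\|+\|u^+-u\|\le C'\big(\sqrt D+\|e\|\big). \tag{10}$$

*Proof.* Put $Z=\Theta+\|\xi\|$, $\epsilon=\rho_j^{-3}$ and $\zeta=\epsilon Z+\|e\|$. The vectors $\nu,\omega,\gamma$ are $O(1)$. Admissibility gives $Z\le C\rho_j$ and $s\ge\rho_j^4$, so $(1+Z)/s\le C\epsilon$. Since $z$ is a nearest point, Lemma 3.1(i) gives $\Pi\xi=0$.

*The proximal step.* We have $\|y''\|\le\|y^+-a(z)\|\le Z$, so $\|y'-a(z)\|\le2Z$. By (3) and Lemma 2.1,

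$$(I-P)\omega=O(Z/s),\qquad P(y^+-a(z))=y''+O(Z^2/s). \tag{11}$$

Now $\|\xi\|\le C\|B\xi\|$ and $B\xi=P(y^+-a(z)-\delta)$. For large $\rho_0$, it follows that $Z\le C(\Theta+\|y''\|)$. Since $\|y''\|\le C\rho_j$,

$$Z^2\le C\rho_j^2D. \tag{12}$$

Also $\|\bar u\|\|y''\|\le C\rho_j^{4(q-1)}\rho_j^{1-q}g(y'')\le\frac q2g(y'')$. With (3) and (11), this gives

$$\langle\omega,y^+-a(z)\rangle=\langle\omega,y''\rangle+O(Z^2/s)\ge\tfrac q2g(y'')-C\epsilon Z^2. \tag{13}$$

*The motion of the anchor.* By (5),

$$x^+-x=-A^*\omega-\gamma-e',\qquad e':=v-\nabla f(z)=O(\zeta),$$

and $\|A^*\omega\|\le\|A^*\nu\|+\|\delta\|$. Let $z^+=z+h$ be the anchor of $x^+$, and let $\xi^+=x^+-z^+$. Both $\|h\|$ and $\|\xi^+\|$ are at most $2\|x^+-z\|\le C(Z+\|e\|)\le s/4$. So $a(z^+)$ has rank $r$ and $\Pi^+\xi^+=0$. Consequently,

$$\Pi h=\Pi(x^+-x)+(\Pi^+-\Pi)\xi^+.$$

By (11), $\Pi A^*\omega=\Pi A^*(I-P)\omega=O(\zeta)$. Lemma 3.1(ii) now gives $h=-\gamma+O(\zeta)$, and hence

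$$\xi^+=\xi-A^*\omega+O(\zeta),\qquad F(z^+)\le F(z)-\|\gamma\|^2+C\zeta(Z+\zeta). \tag{14}$$

*The contraction.* Let $Q=AA^*$. We use $(I-Q)^2(I+Q)\preceq I-Q$ and $A\xi=y^+-a(z)-\nu+\omega$ to get

$$\begin{aligned}\|\xi-A^*\omega\|^2+\|(I-Q)\omega\|_*^2&\le\|\xi\|^2-2\langle A\xi,\omega\rangle+\|\omega\|^2\\&=\|\xi\|^2+\|\nu\|_*^2-\|A^*\nu\|^2-\|\delta\|^2-2\langle\omega,y^+-a(z)\rangle.\end{aligned}$$

Next, $u^+-\bar u=(I-Q)\omega-A(\gamma+e')$ and $\|A^*(I-Q^2)\omega\|\le\|A^*\omega\|$. Therefore

$$\begin{aligned}\|u^+-\bar u\|_*^2-\|(I-Q)\omega\|_*^2&\le2\|A^*\omega\|\|\gamma+e'\|+2\|\gamma+e'\|^2\\&\le\tfrac12\big(\|A^*\nu\|^2+\|\delta\|^2\big)+6\|\gamma\|^2+C\zeta(Z+\zeta).\end{aligned}$$

Combining these two displays with (13) and (14),

$$F(z^+)+\tfrac18\big(\|\xi^+\|^2+\|u^+-\bar u\|_*^2\big)\le E-\tfrac1{16}\Theta^2-\tfrac q8g(y'')+C\zeta(Z+\zeta). \tag{15}$$

By (12), the last term is at most $C\rho_j^{-1}D+C'\|e\|^2$. Its first part is absorbed for large $\rho_0$.

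Replacing $\bar u$ by $\bar u^+$ on the left of (15) costs at most $C\|\bar u^+-\bar u\|\le Cs^{q-2}\|h\|$. By (6), this is at most $C\zeta(Z+\zeta)+C\|h\|/\beta$. This proves (8).

*Removing the undamped component.* Let $\varsigma=Su=S\nu$. By (11), $(I-P)\nu=(I-P)(\delta+\omega)=O(Z)$. Also $\|BB^\dagger\nu\|\le C\|A^*P\nu\|=O(Z)$. Hence $\nu-\varsigma=O(Z)$. Together with (12) and $u^+-u=A(x^+-x)-\delta$, this proves (10).

Suppose now that $y''=0$, and repeat the derivation of (15) with $\bar u+\varsigma$ in place of $\bar u$. The quantities $\gamma$, $\Theta$ and $(I-P)\omega$ do not change, and $\omega$ is still $O(1)$. The smallness of $\bar u$ was used only against $y''$. Thus (15) holds with $\Gamma$ on the right and with

$$u^+-\bar u-\varsigma=O(Z+\|e\|)$$

on the left. Moving the center from $\bar u+\varsigma$ to $\bar u^++S^+\varsigma$ displaces it by $O(\|h\|/s)=O(\zeta)$. This now costs only $C\zeta(Z+\zeta)$. The resulting left side is at least $\Gamma^+$, which proves (9). □

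The last term of (8) is of first order, so $D$ cannot absorb it near a stationary point. We absorb it by means of (9). Covering the original ball $\mathcal B$ by finitely many neighborhoods from Definition 2, we find $\theta\in[\frac12,1)$ and finitely many numbers $\ell_i$, independent of $\beta$, such that

$$\min_i|\tau^qF(z)-\ell_i|^\theta\le C\tau^{q-1}\|\gamma\|\qquad(z\in\mathcal B). \tag{16}$$

Let $\psi_i(t)=\operatorname{sign}(t-\ell_i)|t-\ell_i|^{1-\theta}$ and $\psi=\sum_i\psi_i$. Define

$$W_k=D_k+\beta\|e_k\|^2,\qquad t_k=\tau^q\big(\Gamma_k+\beta\|e_k\|^2\big),$$

$$\Phi_k=E_k-\tfrac18\rho_{j(r_k)}^2+\beta\|e_k\|^2,\qquad\Psi_k=\Phi_k+\tau^{(1-q)/2}\psi(t_k).$$

Step $k$ is *quiet* if $y''=0$ and $r_{k+1}=r_k$. Let $\mathbb E_k$ denote expectation conditional on the history up to and including $v_k$. This history determines whether step $k$ is quiet.

**Lemma 3.5.** *For large $\beta$, every controlled step satisfies*

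$$\mathbb E_k\Psi_{k+1}\le\Psi_k-c'\tau^2\sqrt{W_k}-c'\mathbf 1_{\{k\text{ is not quiet}\}}.$$

*Proof.* With probability $p$ we have $e_{k+1}=0$. In all cases $\|e_{k+1}\|\le\|e_k\|+C\|x_{k+1}-x_k\|/\beta$, so by (10),

$$\beta\|e_{k+1}\|^2\le\beta\|e_k\|^2+C'\beta^{-1/2}W_k. \tag{17}$$

For an admissible rank vector, $\|u-\bar u\|_*^2\le C$. So by Lemma 3.3, an adjustment of $r$ decreases $E-\rho_{j(r)}^2/8$ by at least $1$. With (8) and (17), we obtain

$$\mathbb E_k\Phi_{k+1}\le\Phi_k-c'W_k+C'\beta^{-1}\sqrt{W_k}-\mathbf 1_{\{r_{k+1}\ne r_k\}}. \tag{18}$$

At a controlled step, the numbers $\chi:=\tau^qW_k$, $t_k$ and $t_{k+1}$ lie in $[0,C']$.

Suppose that the step is not quiet. Then either $r$ changes, or $W_k\ge g(y'')\ge c$ by (7). So (18) gives a decrease of at least $c'(1+W_k)$. The term containing $\psi$ changes by at most $C'\tau^{(1-q)/2}$, and the claim follows.

Suppose that the step is quiet. By (9) and (17), $t_{k+1}\le t_k-c'\chi$ with probability at least $p$, and always $t_{k+1}\le t_k+C'\beta^{-1/2}\chi$. The claim is immediate if $\chi=0$. Otherwise, put $K_i=\chi(|t_k-\ell_i|+\chi)^{-\theta}$. For $0<\eta\le1$,

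$$\psi_i(t_k-\eta\chi)\le\psi_i(t_k)-(1-\theta)\eta K_i,\qquad\psi_i(t_k+\eta\chi)\le\psi_i(t_k)+6\eta^{1-\theta}K_i.$$

The first bound follows by integrating $\psi_i'$, as does the second when $|t_k-\ell_i|\ge2\eta\chi$. In the remaining case, the increment is at most $2(\eta\chi)^{1-\theta}$, which gives the same bound.

For large $\beta$, we conclude that $\mathbb E_k\psi(t_{k+1})\le\psi(t_k)-c'\sum_iK_i$. By (10) and (16),

$$\min_i(|t_k-\ell_i|+\chi)^\theta\le C\sqrt{\beta\chi}+C'\chi^\theta\le C'\sqrt{\beta\chi}.$$

Thus $\sum_iK_i\ge c'\sqrt{\chi/\beta}=c'\tau\sqrt{W_k}$. The last term of $\Psi$ therefore decreases in expectation by at least $c'\tau^{(3-q)/2}\sqrt{W_k}$. Since $q<1$, this dominates the error $C'\tau^{2-q}\sqrt{W_k}$ in (18). □

We now state the main results, in the original variables.

**Theorem 3.1.** *Let Assumption 1 hold, and fix $G$, $p$ and $M$. For all $R>0$ and $\varepsilon\in(0,1)$ there is $\beta_0$ with the following property. Let $\beta\ge\beta_0$ and $\|x_0\|,\|\lambda_0\|\le R$. Let $\Omega$ be the event that*

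$$\sum_{k\ge1}\big(\|x_{k+1}-x_k\|+\|y_{k+1}-y_k\|+\|\lambda_{k+1}-\lambda_k\|\big)<\infty,$$

*the limit $(x^*,y^*,\lambda^*)$ is a stationary point, and $\operatorname{rank}y_k=\operatorname{rank}y^*$ for all large $k$. Then:*

*(i) $\mathbb P(\Omega)\ge1-\varepsilon$.*

*(ii) Almost surely, $\Omega$ occurs if $\|x_k\|\le R$ for infinitely many $k$.*

*(iii) In the deterministic cases, $\Omega$ always occurs and $F(x^*)\le F(x_0)+\varepsilon$.*

*Proof.* We return to scaled variables.

(i) For large $\beta$ we have $\|u_0\|\le U$. The variable $Y_k=\tau^q\Psi_k+\varepsilon/2$ satisfies

$$Y_k\ge\tau^q\big(F(z_k)+\beta\|e_k\|^2\big)\ge0,\qquad Y_0\le\tau^qF(x_0)+\varepsilon\le\varepsilon\Lambda. \tag{19}$$

The bound on $Y_0$ uses Lemma 3.3 and $e_0=0$. Let $T$ be the first $k$ with $Y_k>\Lambda$. By induction, all steps before $T$ are controlled. By Lemma 3.5, $Y_{k\wedge T}$ is a nonnegative supermartingale. The maximal inequality gives $\mathbb P(T<\infty)\le\varepsilon$.

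Summing Lemma 3.5 shows that, almost surely on $\{T=\infty\}$, we have $\sum_k\sqrt{W_k}<\infty$ and all but finitely many steps are quiet. Finite length follows from (10) and $y_{k+1}=a(x_k)+\delta_k$. Since $e_k\to0$, $\delta_k\to0$, and $\partial g$ has a closed graph, (5) shows that the limit is stationary. Eventually $r_k$ is a constant $r$, and $y_{k+1}$ has rank $r$ with $s(y_{k+1})\ge\rho_0^4/2$. So $y^*$ has rank $r$ as well.

(ii) The proof of (i) used only $\tau\|x_0\|\le R+1$, $\|u_0\|\le U$ and $e_0=0$. If $\tau\|x_k\|\le R$, then full gradients at steps $k$ and $k+1$ produce such a state at step $k+1$. So the probability of $\Omega$, conditional on the history before $v_k$ is drawn, is at least $p^2(1-\varepsilon)$. Lévy's zero-one law gives (ii).

(iii) If $p=1$, then $Y_k$ is nonincreasing. Hence $T=\infty$, and (19) bounds $F(x^*)$. In the exact variant, $\|e_k\|\le C\|x_{k+1}-x_k\|/\beta$. By (5) this gives $\|e_k\|\le1$, and then (10) gives $\|e_k\|\le C'\sqrt{D_k}/\beta$. The terms $C'\|e\|^2$ in (8) and (9) are therefore absorbed by $cD$. The argument for $p=1$ applies after deleting $\beta\|e_k\|^2$ from all definitions. □

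**Theorem 3.2** (convergence rate). *In the deterministic cases of Theorem 3.1, let $\theta$ be a Łojasiewicz exponent of $F$ at $x^*$. The distance from $(x_k,y_k,\lambda_k)$ to its limit decays geometrically if $\theta=\frac12$, and is $O(k^{-(1-\theta)/(2\theta-1)})$ if $\theta>\frac12$.*

*Proof.* We follow [3], allowing constants to depend on the run. Put $\Delta_k=\Gamma_k-F(x^*)$, which tends to zero. For large $k$, (9) gives $\Delta_k-\Delta_{k+1}\ge cD_k$, so $\Delta_k\ge0$. By (10) and Definition 2, $\Delta_k^\theta\le C\sqrt{D_k}$. Therefore $\Delta_{k+1}\le\Delta_k-c\Delta_k^{2\theta}$ and, by concavity, $\sum_{i\ge k}\sqrt{D_i}\le C\Delta_k^{1-\theta}$. The first inequality makes $\Delta_k$ geometric or $O(k^{-1/(2\theta-1)})$. The second bounds the remaining length. □

## 4 Counterexamples

In this section we consider the deterministic methods with $G=0$.

### 4.1 Failure without Rank Regularity

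Let $q=\frac12$, $\mu_1=1$, $f(x)=x^2-x/2$, and let $a(x)$ be the Hankel matrix

$$a(x)=\begin{pmatrix}1&x\\x&0\end{pmatrix},\qquad\text{so that}\qquad g(a(x))=\Big(\sqrt{1+4x^2}+2|x|\Big)^{1/2}.$$

Parts (i) and (ii) of Assumption 1 hold. Part (iii) fails, because $\sigma_2(a(x))\sim x^2$.

For $x>0$ we have $(g\circ a)'(x)=g(a(x))/\sqrt{1+4x^2}\ge1-2x$, so $F'(x)\ge\frac12$. For $x<0$ we have $F'(x)<0$. At $x=0$, every subgradient in (2) is diagonal, so $A^*\lambda=0\ne f'(0)$. Thus there is no stationary point. A limit of the iterates would be one, so they do not converge for any penalty or initial point.

### 4.2 Failure at the Endpoint $q=0$

At $q=0$ the regularizer is the rank, which for scalar blocks is the $\ell_0$ count. The next example is rank regular, and its minimizers have multipliers.

**Theorem 4.1.** *There are $A$ with $A^*A=I$, a vector $x^\circ$ and a bounded set $\mathcal K$ such that the following holds for*

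$$\min_x\ \tfrac12\|x-x^\circ\|^2+\|Ax\|_0.$$

*For every sufficiently large $\beta$, there is a nonempty open set of initial points $(x_0,\lambda_0)$ in $\mathcal K$ from which $x_k$ does not converge and the support of $y_k$ changes infinitely often.*

In the construction, a slow drift brings one row to the threshold. Thresholding it excites a fast transient that triggers other rows, and these push the first row back.

*Proof.* Divide $x$ and $y$ by the hard threshold $\tau=\sqrt{2/\beta}$, and put $\eta=1/\sqrt{2\beta}$. With $t_k=Ax_k+u_k$, the iteration reads

$$x_{k+1}=x_k-A^*w_k+\eta x^\circ-2\eta^2x_k,\qquad t_{k+1}=w_k+A(2x_{k+1}-x_k). \tag{20}$$

Here $w_k^i=t_k^i$ if $|t_k^i|<1$, in which case we say that row $i$ *fires*, and $w_k^i=0$ if $|t_k^i|>1$. Ties may go either way. The exact variant has $-2\eta^2x_{k+1}$ as its last term, which changes none of the estimates below.

*Step 1: a stable filter.* For $\vartheta\in(0,\pi/2)$, consider the system with input $\pi_k$,

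$$\alpha_{k+1}=\alpha_k-\omega_k\sin\vartheta-\pi_k,\qquad\omega_{k+1}=\omega_k+(2\alpha_{k+1}-\alpha_k)\sin\vartheta. \tag{21}$$

Its eigenvalues are $e^{\pm i\vartheta}\cos\vartheta$, so it is exponentially stable. Starting from rest, a unit input at time $0$ gives the output $o_k=2\alpha_k-\alpha_{k-1}$ with

$$o_1=-2,\qquad o_k=-\cos^{k-3}\vartheta\,\cos((k+1)\vartheta)\quad(k\ge2).$$

We have $\int_0^{\pi/2}\cos^{k-1}\vartheta\cos((k+1)\vartheta)\,d\vartheta=0$ and $\int_0^{\pi/2}\cos^{k+1}\vartheta\cos((k+1)\vartheta)\,d\vartheta=\pi2^{-k-2}$. Hence, for $k\ge2$, the mean of $o_k$ under the probability density $\frac{16}\pi\sin^2\vartheta\cos^2\vartheta$ is $2^{2-k}$.

The functions $o_k$ are bounded by $3$ and equicontinuous away from $\vartheta=0$. Riemann sums therefore give finitely many angles $\vartheta_l$ and a unit vector $c$ such that $m_k=\sum_lc_l^2o_k(\vartheta_l)$ satisfies

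$$m_1=-2,\qquad|m_k-2^{2-k}|\le1/400\quad(k\ge2). \tag{22}$$

*Step 2: the problem.* Write $x=(x',\alpha,x'')$, where $x'\in\mathbb R^2$, $\alpha$ has one entry per angle, and $x''\in\mathbb R$. Let $d_1=(1,0)$ and $d_2=(-2,1)$. For a small fixed $\epsilon>0$, let $A_0$ act on $(x',\alpha)$ with the three rows

$$A_1=\sqrt\epsilon\,(d_1,9c),\qquad A_2=\sqrt\epsilon\,(d_2,c),\qquad A_3=(1+3\epsilon)A_2,$$

and the *filter rows* $(x',\alpha)\mapsto\alpha_l\sin\vartheta_l$. For small $\epsilon$, $\|A_0\|<1$. To obtain $A$, append the rows of $O\operatorname{diag}((I-A_0^*A_0)^{1/2},1)$, where $O$ is orthogonal with no zero in its last column. Then $A^*A=I$. Set $x^\circ=(d_1+\frac32d_2,0,1)$.

We start with $x''=1/\tau$. While $(x',\alpha)$ stays bounded, the appended rows have inputs of order $1/\tau$, so they do not fire and $x''$ is constant. The filter rows follow (21) with inputs

$$\sqrt\epsilon\,c_l\big(9w^1+w^2+(1+3\epsilon)w^3\big)+O(\eta^2).$$

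Started at rest, their states remain $O(\sqrt\epsilon)$, so they fire at every step.

Define $h=(h_1,h_2)$ by $\sqrt\epsilon\langle d_i,x'\rangle=1+\epsilon h_i$. By (20), one step changes $h$ by

$$w^1(-1,2)+\big(w^2+(1+3\epsilon)w^3\big)(2,-5)+\eta\epsilon^{-1/2}\big((-2,\tfrac{11}2)+o(1)\big), \tag{23}$$

where $o(1)$ refers to $\beta\to\infty$ with $\epsilon$ fixed. Call $(t^i-1)/\epsilon$ the *margin* of row $i\le3$. Below, $\approx$ means equality up to $O(\epsilon)+o(1)$.

*Step 3: one cycle.* Suppose that at time $0$ the filter state is $o(1)$, $h_1=o(1)$, $h_2=H\in[10,12]$, and row 1 alone among rows 1–3 fires, with $w^1\approx1$.

At time $1$, we have $t^1\approx2$. The margin of row 2 is $\approx H+4+9m_1=H-14$, and that of row 3 is $\approx H-11$. So row 2 fires. Let $\iota\in\{1,2\}$ count how many of rows 2 and 3 fire. Then $\iota=2$ if $H\le10.5$, and $\iota=1$ if $H\ge11.5$.

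At time $2$, we have $h\approx(2\iota-1,\,H+2-5\iota)$. The rows that have just fired have $t^i\approx2$. The margin of row 1 is $\approx4\iota-1+81m_2-18\iota>50$. If $\iota=1$, the margin of row 3 is $\approx H-7+9m_2>11$. So none of rows 1–3 fires.

At times $k\ge3$, until the next firing, the margins of rows 1 and 2 are approximately

$$h_1+81m_k+9\iota m_{k-1}\ge h_1-\tfrac14,\qquad h_2+9m_k+\iota m_{k-1}\ge h_2-\tfrac14,$$

by (22). The margin of row 3 exceeds that of row 2. By (23), $h_2$ increases from a value of at least $\approx2$, so rows 2 and 3 do not fire. Row 1 does not fire while $h_1\ge\frac12$. This lasts for a number of steps that tends to infinity with $\beta$, during which the filter state decays to $o(1)$.

Row 1 therefore fires next when $h_1=o(1)$. At that time,

$$h_2\approx H+2-5\iota+\tfrac{11}4(2\iota-1)=\begin{cases}H-\frac14,&\iota=1,\\H+\frac14,&\iota=2.\end{cases}$$

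All errors are uniform over $H$ and over cycles. For small $\epsilon$ and then large $\beta$, the new value lies in $[10,12]$, so the cycle repeats forever.

Finally, start from $u=0$, $\alpha=0$ and $h=(1,\frac{33}4)$, or from a sufficiently close point. The drift leads to the situation of Step 3 with $H\approx11$. In the original variables these initial points are bounded uniformly in $\beta$. In each cycle, $h_1$ varies by at least $\frac12$ and the first entry of $y_k$ leaves and re-enters the support. □

## 5 Conclusions

For Schatten-$q$ regularizers, fixed-penalty ADMM and SARAH-ADMM need neither surjectivity nor weak convexity. A linear error bound for the rank constraints suffices, and it holds generically. The result does not extend to $q=0$, where no large penalty prevents oscillation.

The threshold $\beta_0$ comes from compactness and a rapidly growing sequence of scales, so it is not a practical tuning rule. In the stochastic case we obtain high probability and the alternative in Theorem 3.1(ii), not unconditional almost sure convergence. We also do not determine whether rank regularity can be dropped for $q>\frac12$, or whether it holds for the completion of generic, exactly low-rank data.

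## Appendix

**Proof of Proposition 2.1.** By compactness, it suffices to prove (4) near each point of $\mathcal X_r$. Call $a$ *transversal* at $x$ if $\mathcal N(a(x))\cap\ker A^*=\{0\}$.

A Fréchet normal to $\mathcal V_r$ at $y$ is normal to the fixed-rank manifold through $y$, so it lies in $\mathcal N(y)$. The equations defining $\mathcal N$ pass to limits, so the same holds for limiting normals. Thus transversality at $x\in\mathcal X_r$ implies that $\ker A^*$ contains no nonzero limiting normal. By the normal cone criterion [17, Example 9.44], the map $x\mapsto a(x)-\mathcal V_r$ is metrically regular there. This gives (4) locally.

(i) By the parametric transversality theorem, for almost every $b$ the map $a$ is transversal to each of the finitely many fixed-rank manifolds. This property depends only on $b+\operatorname{range}A$. It always holds for surjective $A$.

(ii) Put $y_\star=-b$, $r_\star=\operatorname{rank}y_\star$ and $B=P_{y_\star}A$. Identify $\mathcal N(y_\star)$ with a product of smaller matrix spaces. On $\{x\ne0\}$, the maps $(A,x)\mapsto Ax-b$ and $(A,x)\mapsto Bx$ are submersions. So for almost every $A$, both $a$ and $B$ are transversal at every $x\ne0$. It remains to treat $x=0$ and $r\ge r_\star$.

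Partition $y$ in singular bases of $y_\star$, and let $\Sigma(y)=y_{22}-y_{21}y_{11}^{-1}y_{12}$. Near $y_\star$ this map is smooth, its derivative at $y_\star$ is $P_{y_\star}$, and $\operatorname{rank}y=r_\star+\operatorname{rank}\Sigma(y)$. Let $\mathcal V'$ be the cone of rank at most $r-r_\star$ in $\mathcal N(y_\star)$. As $t\downarrow0$, the maps $\Sigma_t(h)=\Sigma(a(th))/t$ converge to $B$ in $C^1$ on $\{\|h\|\le2\}$. We claim that, for all unit $h$ and small $t$,

$$\operatorname{dist}\big(h,\Sigma_t^{-1}(\mathcal V')\big)\le C\operatorname{dist}\big(\Sigma_t(h),\mathcal V'\big). \tag{24}$$

Near a unit vector $h_0$ with $Bh_0\in\mathcal V'$, this follows from transversality and the stability of metric regularity under $C^1$-small perturbations [9, Sect. 5E]. Near any other unit vector, the distance on the right is bounded below, while the one on the left is at most $1$ because $\Sigma_t(0)=0$. Compactness of the sphere proves (24).

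Multiply (24) by $t$ and put $x=th$. The Lipschitz continuity of $\Sigma$ gives

$$\operatorname{dist}(x,\mathcal X_r)\le C\operatorname{dist}(\Sigma(a(x)),\mathcal V')\le C\operatorname{dist}(a(x),\mathcal V_r).$$

(iii) Each $\mathcal V_r$ is a subspace, so (4) is the error bound for a consistent linear system. □

## References

[1] F. Andersson, M. Carlsson, K.-M. Perfekt. Operator-Lipschitz estimates for the singular value functional calculus. *Proc. Amer. Math. Soc.* 144, 2016.

[2] F. Atenas, M. Solodov. Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity. arXiv:2611.35197, 2026.

[3] H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116, 2009.

[4] F. Bian, J. Liang, X. Zhang. A stochastic alternating direction method of multipliers for non-smooth and non-convex optimization. *Inverse Problems* 37, 2021.

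[5] J. Bolte, A. Daniilidis, A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.* 17, 2007.

[6] R. Chartrand. Nonconvex splitting for regularized low-rank + sparse decomposition. *IEEE Trans. Signal Process.* 60, 2012.

[7] X. Chen, F. Xu, Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.* 32, 2010.

[8] D. Davis, D. Drusvyatskiy, L. Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832.

[9] A. L. Dontchev, R. T. Rockafellar. *Implicit Functions and Solution Mappings*, 2nd ed. Springer, 2014.

[10] B. He, X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.* 5, 2012.

[11] J. Hu, C. Han, T. Guo, T. Zhao. On the convergence of stochastic splitting methods for nonsmooth nonconvex optimization. Preprint.

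[12] L. Lai, M. Song. On the diameter of subgradient sequences in o-minimal structures. Preprint, 2025.

[13] A. S. Lewis, H. S. Sendov. Nonsmooth analysis of singular values. Part I: Theory. *Set-Valued Anal.* 13, 2005.

[14] G. Li, T. K. Pong. Global convergence of splitting methods for nonconvex composite optimization. *SIAM J. Optim.* 25, 2015.

[15] H. Lin, J. Yang, S. Chen, S. Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172, 2026.

[16] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

[17] R. T. Rockafellar, R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[18] G. W. Stewart. On the perturbation of pseudo-inverses, projections and linear least squares problems. *SIAM Rev.* 19, 1977.

[19] Y. Wang, W. Yin, J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Sci. Comput.* 78, 2019.

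[20] C. Wu, Z. Liu, S. Wen. A general truncated regularization framework for contrast-preserving variational signal and image restoration: motivation and implementation. arXiv:1611.08817.

[21] J. Zhang, Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. *SIAM J. Optim.* 30, 2020.
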